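\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Eg}{\mathbb{E}_{\gamma,\gamma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Second-order universality for the empirical correlation of two AR(1) processes with non-Gaussian increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the exact law of the empirical correlation of two independent Gaussian AR(1) processes remains accurate for all increments with four moments. With $n$ observations, the two distribution functions differ by one explicit skewness term and an error $O(1/n)$. The skewness term cancels in two-sided probabilities. The bound is uniform in the two autoregressive coefficients, up to and including the unit root. Outside shrinking neighborhoods of seven parameter points it needs no Cram\'er condition, so lattice increments are allowed. When all moments are finite and the correlation time is $m$, the two-sided error is $O(1/(nm)+m/n^2)$, and this order is exact throughout the range $m=o(n)$. For lattice increments, we show that the rate $1/n$ can fail within distance of order $\sqrt{\ln n/n}$ of white noise.
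\end{abstract}

\noindent\textbf{MSC 2020 Codes} Primary: 62E17, 60F05. Secondary: 62M10.

\noindent\textbf{Keywords}: Autoregressive processes; Cram\'er's condition; Edgeworth expansion; Kolmogorov distance; near unit root; Yule's ``nonsense correlation.''

\section{Introduction.}

Two independent but persistent time series often have a large empirical correlation. Yule \cite{Yule} found this by experiment and named it ``nonsense correlation.'' For two random walks the correlation has a nondegenerate limit \cite{Phillips}, whose variance was computed by Ernst, Shepp, and Wyner \cite{ESW}. For two stationary AR(1) processes it is asymptotically normal, with the variance given by Bartlett \cite{Bartlett}.

A finite sample may be far from both limits. Ernst and Huang \cite{EH} therefore studied the exact law for two AR(1) processes with Gaussian increments. They computed its moments and, for a fixed coefficient, bounded its Kolmogorov distance from the normal law by $O(\sqrt{\ln n/n})$. They left open what happens when the increments are not Gaussian, and what happens when the coefficient approaches $1$ at various rates. For the first question, as they observe, there is little hope of an explicit moment generating function. We treat the two questions together and show that no new formula is needed: the Gaussian law serves for other increments as well, with a very small error.

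Consider
\[
X_j=\alpha X_{j-1}+\xi_j,\qquad Y_j=\beta Y_{j-1}+\eta_j,\qquad X_0=Y_0=0,
\]
where $\alpha,\beta\in[-1,1]$ may depend on $n$. The sequences $(\xi_j)$ and $(\eta_j)$ are independent of each other, and each is i.i.d.\ with mean $0$ and variance $1$. Their cumulants are denoted by $\kappa_r$ and $\kappa_r'$. The empirical correlation is
\[
\theta_n=\frac{\sum_{j=1}^n(X_j-\bar X)(Y_j-\bar Y)}{\sqrt{\sum_{j=1}^n(X_j-\bar X)^2\sum_{j=1}^n(Y_j-\bar Y)^2}},
\]
with $0/0=0$. We write $\theta_n^G$ for the same statistic with Gaussian increments and the same $n,\alpha,\beta$. The model of \cite{EH} is the case $\alpha=\beta\in(-1,1)$ of $\theta_n^G$.

We first describe the earlier work. The exact theory is Gaussian; besides \cite{EH}, see \cite{EHV,ERZ} and the recent paper of Pillai \cite{Pillai}, who obtains a density formula for Gaussian paths with a common covariance. Rates of normal approximation for Ornstein--Uhlenbeck paths appear in \cite{DEV,DErV}. For samples without serial dependence, the insensitivity of the null law to non-normality was studied by Pitman \cite{Pitman} and Gayen \cite{Gayen}. The Edgeworth theory of G\"otze and Hipp \cite{GH} covers weakly dependent sequences, but it assumes a conditional Cram\'er condition and is not uniform near a unit root. Near a unit root, Mikusheva \cite{Mik} gave a second-order expansion for the autoregressive $t$-statistic. Rates of order $1/n$ without Cram\'er's condition were proved by Bentkus and G\"otze \cite{BG} for quadratic forms in sums of i.i.d.\ vectors, and by Klartag and Sodin \cite{KS} for suitably weighted sums. Our statistic is a function of three quadratic forms whose spectra change completely over the parameter range, and these results do not apply to it.

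We have three results. Let $m=\min\{n,(1-\max(|\alpha|,|\beta|))^{-1}\}$ be the correlation time, and let $\varphi$ be the standard normal density. Theorem \ref{thm:main} assumes only four moments and states that, uniformly in $t$,
\begin{equation}\label{eq:intro1}
\Prob(\theta_n\le t)=\Prob(\theta_n^G\le t)+\frac{\kappa_3\kappa_3'\,\omega_3}{6}\,(1-Nt^2)\,\varphi(\sqrt N\,t)+O\Big(\frac1n\Big).
\end{equation}
Here $N$ is an effective sample size and $\omega_3=O((nm)^{-1/2})$. Both are explicit functions of $n,\alpha,\beta$. If one increment law satisfies Cram\'er's condition, \eqref{eq:intro1} is uniform over the whole square $[-1,1]^2$. For arbitrary laws it is uniform outside shrinking neighborhoods of the seven integer points other than $\pm(1,1)$. When $\alpha=\beta$, the only requirement is $|\alpha|\ge C_0\sqrt{\ln n/n}$. The correction in \eqref{eq:intro1} is even in $t$, so it does not affect the law of $|\theta_n|$.

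Theorem \ref{thm:exact} shows how the error changes as the coefficients approach the unit root. If all moments are finite, then
\begin{equation}\label{eq:intro2}
d_{Kol}\big(|\theta_n|,|\theta_n^G|\big)\le C\Big(\frac1{nm}+\frac m{n^2}\Big),
\end{equation}
and there is a matching lower bound. For example, with fair $\pm1$ increments and $\alpha=\beta=1-n^{-\nu}$, $0<\nu<1$, the distance is of exact order $n^{-\min(1+\nu,\,2-\nu)}$. Increasing persistence thus improves the Gaussian approximation up to $m=\sqrt n$, where the error is $n^{-3/2}$, and worsens it afterwards. Finally, Theorem \ref{thm:white} shows that the threshold $\sqrt{\ln n/n}$ has the correct order.

The main difficulty is to control characteristic functions at frequencies of order $n$ and beyond when the increments are discrete. We use the symmetrization argument of Weyl and G\"otze \cite{G79}. The new observation is that the matrix of the numerator, after a perturbation of rank two, has large, nearly block triangular submatrices at every required scale. The autoregression therefore supplies the smoothness which the increments lack. We then use Lindeberg's replacement method, iterated as in \cite{G85}. The extra cancellation in \eqref{eq:intro2} comes from the scale invariance of $\theta_n$.

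Section \ref{sec:prelim} contains notation and basic estimates. Section \ref{sec:decay} proves the decay of characteristic functions. Section \ref{sec:main} proves \eqref{eq:intro1}, and Section \ref{sec:exact} proves \eqref{eq:intro2} and the lower bounds. Two matrix computations are placed in the appendices.

\section{Preliminaries.}\label{sec:prelim}

\subsection{Classical tools.}
\begin{itemize}
\item \textbf{Esseen's inequalities} \cite[Ch.~V, Theorem 1, and Ch.~III, Lemma 3]{Petrov}. Let $F_1$ be a distribution function, and let $F_2$ have bounded variation with $F_2(-\infty)=0$. Let $\hat F_i$ be their Fourier--Stieltjes transforms. For $L>0$,
\begin{align}
\sup_x|F_1(x)-F_2(x)|&\le C\int_{-L}^L|\hat F_1(u)-\hat F_2(u)|\frac{du}{|u|}+C\sup_{|x-x'|\le1/L}|F_2(x)-F_2(x')|,\label{eq:esseen}\\
\sup_{|x-x'|\le 1/L}|F_1(x)-F_1(x')|&\le \frac CL\int_{-L}^L|\hat F_1(u)|\,du.\label{eq:conc}
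\end{align}
The Kolmogorov distance $d_{Kol}$ is the supremum distance between distribution functions.
\item \textbf{Rosenthal's inequality} \cite{Pinelis}. For independent centered $Z_j$ in a Hilbert space and $p\ge2$,
\[
\E\Big|\sum Z_j\Big|^p\le C_p\Big(\big(\sum\E|Z_j|^2\big)^{p/2}+\sum\E|Z_j|^p\Big).
\]
\item \textbf{Separation of variables.} Let $R\ge1$. Suppose $G\in C^2(\mathbb R^2)$ is supported in $[-R,R]^2$ and its derivatives of order $0,1,2$ are bounded by $R$. By Cauchy--Schwarz and Plancherel,
\begin{equation}\label{eq:sep}
G(x,y)=\iint e^{ivx}e^{iwy}\,\hat G(v,w)\,dv\,dw,\qquad \|\hat G\|_{L^1}\le CR^2.
\end{equation}
\item \textbf{Wick products} \cite{Janson}. A product of centered jointly Gaussian variables is the sum, over partial pairings, of the covariances of the pairs times the Wick product of the remaining variables. For a standard Gaussian vector $\eta$,
\[
\E\big[{:}(v_1^\top\eta)\cdots(v_k^\top\eta){:}\;G(\eta)\big]=\E\,\partial_{v_1}\cdots\partial_{v_k}G(\eta).
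\]
\end{itemize}

\subsection{Notation.}
We write $|v|$ for the Euclidean norm, $\|M\|$ and $\|M\|_2$ for the operator and Hilbert--Schmidt norms, and $M_J$ for a principal submatrix. Let $S$ be the $n\times n$ shift matrix, $(Sx)_j=x_{j-1}$ with $x_0=0$. Put $L_\alpha=(I-\alpha S)^{-1}$ and
\[
\Gamma=\Gamma_{\alpha,\beta}=L_\alpha^\top\big(I-n^{-1}\mathbf 1\mathbf 1^\top\big)L_\beta .
\]
Define
\[
K=\frac{\Gamma}{\|\Gamma\|_2},\quad P=\frac{\Gamma_{\alpha,\alpha}}{\tr\Gamma_{\alpha,\alpha}},\quad Q=\frac{\Gamma_{\beta,\beta}}{\tr\Gamma_{\beta,\beta}},\quad N=\frac{\tr\Gamma_{\alpha,\alpha}\tr\Gamma_{\beta,\beta}}{\|\Gamma\|_2^2},\quad \omega_r=\sum_{j,k}K_{jk}^r .
\]
With $\xi=(\xi_1,\dots,\xi_n)^\top$ and $\eta=(\eta_1,\dots,\eta_n)^\top$, we have $\sqrt N\theta_n=\xi^\top K\eta/\sqrt{\xi^\top P\xi\;\eta^\top Q\eta}$. The denominator can vanish, so we work with the regularized quantities
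\[
U=\xi^\top K\eta,\quad a=n^{-4}+\xi^\top P\xi,\quad b=n^{-4}+\eta^\top Q\eta,\quad T=\frac U{\sqrt{ab}},\quad H=\max\Big(a,\frac1a,b,\frac1b\Big).
\]
Let $\tau(z)=\min\{n,(1-z)^{-1}\}$ and $\rho=\max(|\alpha|,|\beta|)$, and put
\[
m=\tau(\rho),\quad g=\tau(\alpha\beta),\quad \delta=\sqrt{m/n},\quad u_n=\min(nm,\,n^2/m),\quad w(u)=\min(|u|,|u|^{-1}).
\]
Then $1/2\le g\le m\le n$ and $n\le u_n\le n^{3/2}$.

We say that \emph{hypothesis} (H) holds if at least one of the following is true.
\begin{enumerate}[(H1)]
\item At least one of $|\alpha|,|\beta|$ lies in $[C_0\sqrt{\ln n/n},\,1-n^{-2/3}]$.
\item $\alpha\beta\ge1/2$.
\item The characteristic function $\psi$ of $\xi_1$, or that of $\eta_1$, satisfies Cram\'er's condition $\limsup_{|v|\to\infty}|\psi(v)|<1$.
\end{enumerate}
The constant $C_0$ is chosen in Section \ref{sec:decay} and depends only on a bound for the fourth moments.

The proofs change the increments one at a time. Call a law \emph{admissible} if it has mean $0$, variance $1$, and $k$-th absolute moment at most $B_kn^{(k-4)/2}$ for all $k\ge4$, where the $B_k$ are fixed. A \emph{configuration} is a choice of independent coordinates $\xi_j,\eta_j$ with admissible laws, except that one coordinate may be \emph{frozen} at a constant $y$. We set $y=0$ if none is frozen. Under (H3) we also require that the laws used in the vector concerned satisfy Cram\'er's condition uniformly.

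Constants $c,C$ may depend on the $B_k$ and, under (H3), on the Cram\'er bound. They never depend on $n,\alpha,\beta$. We assume throughout the proofs that $n$ is large; the upper bounds for smaller $n$ follow by increasing $C$.

\subsection{Estimates for $K$, $P$ and $Q$.}

\begin{lemma}\label{lem:matrix}
The following hold for all $\alpha,\beta\in[-1,1]$.
\begin{enumerate}[(a)]
\item $\|\Gamma\|_2\asymp g\sqrt{nm}$ and $N\le Cn^2$. If $\alpha=\beta$, then $N\asymp n/m$.
\item The entries of $K$ are $O((nm)^{-1/2})$, and its rows and columns have $\ell^1$ norm $O(\delta)$. The entries of $P$ and $Q$ are $O(1/n)$, and their rows have $\ell^1$ norm $O(\delta^2)$.
\item Let $J$ be an interval with $|J|\ge n/10$, and let $M\in\{K_JK_J^\top,P_J,Q_J\}$. For each integer $p\ge1$ and $n\ge n_0(p)$, we have $\det(I+tM)\ge c_p(1+t)^p$ for all $t\ge0$.
\item $\sum_j(M_{jj}-1/n)^2\le Cm/n^2$ for $M\in\{KK^\top,K^\top K,P,Q\}$.
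\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

By (b), the rows and columns of $K$ have Euclidean norm $O(n^{-1/2})$, and those of $P$ and $Q$ have norm $O(\delta n^{-1/2})$. Also $\|K\|\le C\delta$, $\|P\|+\|Q\|\le C\delta^2$, and $|\omega_r|\le C(nm)^{1-r/2}$ for $r=3,4$.

\begin{lemma}\label{lem:moments}
In every configuration, $|T-\sqrt N\theta_n|\le Cn^{-3}H$. For every $p\geq1$,
\[
\E H^p+\E|K\eta|^p\le C_p(1+|y|/\sqrt n)^{2p}.
\]
\end{lemma}
\begin{proof}
Since $|\theta_n|\le1$, we have $|T-\sqrt N\theta_n|\le\sqrt N\,n^{-4}(1/a+1/b)$. The columns of $P^{1/2}$, $Q^{1/2}$ and $K$ have norm $O(n^{-1/2})$, so Rosenthal's inequality bounds the positive moments of $a$, $b$ and $|K\eta|$.

Let $\psi_j$ be the characteristic function of $\xi_j$. For unfrozen coordinates,
\begin{equation}\label{eq:small}
|\psi_j(v)|^2\le e^{-v^2/2}\qquad(|v|\le c).
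\end{equation}
Let $J$ be an interval of at least $n/10$ unfrozen indices, and let $Z\sim\mathcal N(0,P)$ be independent of $\xi$. For $1\le t\le\sqrt n$, the variance of $\sqrt{2t}Z_j$ is $O(n^{-1/2})$. Hence, for every $q$,
\[
\E e^{-t\xi^\top P\xi}=\E e^{i\sqrt{2t}\,\xi^\top Z}\le\E\prod_{j\in J}|\psi_j(\sqrt{2t}Z_j)|\le\det(I+tP_J)^{-1/2}+Cne^{-c\sqrt n}\le C_qt^{-q}.
\]
Thus $\Prob(a\le1/t)\le C_qt^{-q}$ in this range. As $a\ge n^{-4}$, all negative moments of $a$ are bounded. The same argument applies to $b$.
\end{proof}

\section{Decay of characteristic functions.}\label{sec:decay}

\subsection{The numerator.}
For a rectangular matrix $M$ whose rows and columns are indexed by unfrozen coordinates, put
\[
\Phi(M)=\sup_{|A|,|B|\le1}\big|\E\big[A(\xi)B(\eta)e^{i\xi^\top M\eta}\big]\big|,\qquad \Psi(M)=\E e^{i\tilde\xi^\top M\tilde\eta}=\E\prod_j\big|\psi_j\big((M\tilde\eta)_j\big)\big|^2 .
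\]
Here $A,B$ are measurable, and $\tilde\xi,\tilde\eta$ are differences of two independent copies of $\xi,\eta$. The factors $A$ and $B$ will later absorb the denominator of $T$.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}[(a)]
\item $\Phi(M)^4\le\Psi(M)$ and $|\Phi(M)-\Phi(M')|\le\|M-M'\|_2$. Passing to a submatrix does not decrease $\Phi$.
\item There is $c_0\in(0,1)$, depending only on $B_4$, with the following property. If $M$ is block triangular and its diagonal blocks satisfy $\|M_r\|_2\le c_0$, then $\Phi(M)\le\exp(-\frac14\sum_r\|M_r\|_2^2)$.
\item If the entries of $v$ and $v'$ are bounded by $n^3$, then $\Phi(M+vv'^\top)\le Cn^{20}\Phi(M)+C_pn^{-p}$ for every $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Cauchy--Schwarz in $\xi$ gives $\Phi(M)^2\le\E\prod_j|\psi_j((M\tilde\eta)_j)|\le\Psi(M)^{1/2}$. The second claim follows from $\E|\xi^\top(M-M')\eta|\le\|M-M'\|_2$. For the third, condition on the deleted coordinates and absorb the resulting linear phases into $A$ and $B$.

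(b) Let $M=\left(\begin{smallmatrix}M_1&0\\ M_{21}&M_2\end{smallmatrix}\right)$, and condition on the first block $\tilde\eta^{(1)}$ of $\tilde\eta$. The expectation defining $\Psi(M)$ splits into two factors. The first is nonnegative and has mean $\Psi(M_1)$. The second is
\[
\E\Big[e^{i\tilde\xi^{(2)\top}z}\;\E\big(e^{i\tilde\xi^{(2)\top}M_2\tilde\eta^{(2)}}\,\big|\,\tilde\xi^{(2)}\big)\Big],\qquad z=M_{21}\tilde\eta^{(1)} .
\]
It is at most $\Psi(M_2)$ in modulus, because the inner expectation is nonnegative. By induction, $\Psi(M)\le\prod_r\Psi(M_r)$. The variable $\tilde\xi^\top M_r\tilde\eta$ has variance $4\|M_r\|_2^2$ and fourth moment $O(\|M_r\|_2^4)$. Hence $\Psi(M_r)\le1-\|M_r\|_2^2$ if $c_0$ is small.

(c) Outside an event of probability $O(n^{-p})$, all the coordinates involved are bounded by $n$, so that $|v^\top\xi|,|v'^\top\eta|\le n^5$. Apply \eqref{eq:sep}, with $R=Cn^{10}$, to $e^{ixx'}$ multiplied by a smooth cutoff equal to $1$ on $[-n^5,n^5]^2$. Then substitute $x=v^\top\xi$ and $x'=v'^\top\eta$.
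\end{proof}

The next proposition is the substitute for Cram\'er's condition.

\begin{proposition}\label{prop:bilinear}
For every $p$ there is $C_0=C_0(p,B_4)$ such that, under {\rm(H)},
\[
\Phi(sK_J)\le C_p|s|^{-p}\qquad\text{for }\ \tfrac12\le|s|\le2u_n^{26/25},
\]
in every configuration and for every interval $J$ of at least $n/10$ unfrozen indices.
\end{proposition}
\begin{proof}
\emph{Low frequencies.} Let $|s|\le n^{2/5}$ and $M=sK_J$. Put $\eta_k^\circ=\tilde\eta_k\mathbf 1\{|\tilde\eta_k|\le C\}$, with $C$ so large that its variance is at least $1$. Its characteristic function dominates that of $\tilde\eta_k$, which is nonnegative, and it is at most $e^{-v^2/4}$ for $|v|\le c$. Conditioning on $\tilde\xi$ gives
\begin{equation}\label{eq:circ}
\Psi(M)\le\E e^{i\tilde\xi^\top M\eta^\circ}=\E\prod_j\big|\psi_j\big((M\eta^\circ)_j\big)\big|^2 .
\end{equation}
Let $Z$ be an independent standard Gaussian vector. The rows and columns of $M$ have squared norm $O(n^{-1/5})$. By Hoeffding's inequality and the Gaussian tail bound, all entries of $M\eta^\circ$ and $M^\top Z$ are at most $c$ in modulus, outside an event of probability $\epsilon=Cne^{-cn^{1/5}}$. By \eqref{eq:small},
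\begin{align*}
\Psi(M)&\le\E e^{-|M\eta^\circ|^2/2}+\epsilon=\E e^{iZ^\top M\eta^\circ}+\epsilon\\
&\le\E e^{-|M^\top Z|^2/4}+2\epsilon=\det\big(I+\tfrac12MM^\top\big)^{-1/2}+2\epsilon .
\end{align*}
Lemma \ref{lem:matrix}(c) finishes this case.

From now on $n^{2/5}\le|s|\le n^2$. It suffices to obtain a bound by an arbitrary prescribed power of $1/n$. By Lemma \ref{lem:Phi}(c), we may discard two matrices of rank one, provided their factors have entries bounded by $n^3$. One of them will always be the centering term $\Gamma-\Gamma^0$, where
\begin{equation}\label{eq:Gamma0}
\Gamma^0=L_\alpha^\top L_\beta,\qquad \Gamma^0_{jk}=\sum_{i=j\vee k}^n\alpha^{i-j}\beta^{i-k}.
\end{equation}

\emph{Case} (H3). By symmetry, suppose the condition holds for $\xi$. Then $|\psi_j(v)|^2\le\exp(-c\min(v^2,1))$ for all $v$. Inserted in \eqref{eq:circ}, this gives a bound which decreases in $|s|$. At $|s|=n^{2/5}$, the preceding computation shows that this bound is smaller than any power of $1/n$.

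\emph{Case} (H1). By symmetry, suppose that $|\beta|$ lies in the stated interval. Then $g=(1-\alpha\beta)^{-1}$, and summing \eqref{eq:Gamma0} gives
\begin{equation}\label{eq:toeplitz}
\Gamma^0_{jk}=g\big(t_{k-j}-\alpha^{n+1-j}\beta^{n+1-k}\big),\qquad t_i=\alpha^i,\quad t_{-i}=\beta^{i}\quad(i\ge0).
\end{equation}
The last term has rank one. We may therefore replace $sK_J$ by the Toeplitz matrix $(\lambda t_{k-j})_{j,k\in J}$, where $|\lambda|\asymp|s|/\sqrt{nm}$.

Suppose first that $|\lambda|>c_0$. Fix a large $q$ and let $D=\lceil q\ln n/\ln(1/|\beta|)\rceil$. Let $h$ be the least positive integer with $|\lambda\beta^h|\le c_0$. Then $h\le D$ and $|\lambda\beta^h|\ge c_0|\beta|$. Select at least $cn/D$ columns $k_r=k_0+rD$ and rows $j_r=k_r+h$ in $J$. In this submatrix the diagonal entries equal $\lambda\beta^h$, and those below the diagonal are at most $n^{-q}$ in modulus. Lemma \ref{lem:Phi}(a),(b) gives the bound
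\[
\exp(-c\beta^2n/D)+n^{1-q}.
\]
If $|\beta|\ge n^{-1/10}$, we use $D\le Cqn^{2/3}\ln n$, and the first term is smaller than any power of $1/n$. Otherwise $D\le10q+1$, and the first term is at most $n^{-q}$ when $C_0$ is large.

Suppose next that $|\lambda|\le c_0$. Let $\sigma(d)$ be the Hilbert--Schmidt norm of a principal block on $d$ consecutive indices. Then
\[
\sigma(1)\le c_0,\qquad \sigma(d+1)\le2\sigma(d),\qquad \sigma(d)^2\ge c\lambda^2d\min(d,m)\ge cs^2d^2/n^2 .
\]
Hence $c_0/2\le\sigma(d)\le c_0$ for some $d\le n^{2/3}$. Select $cn^{1/4}$ intervals of length $d$ in $J$, separated by gaps of length at least $n^{3/4}$. Below the diagonal blocks, the entries are at most $|\beta|^{n^{3/4}}\le\exp(-n^{1/12})$ in modulus. Lemma \ref{lem:Phi}(a),(b) gives the bound $\exp(-cn^{1/4})+n\exp(-n^{1/12})$.

\emph{Case} (H2). We may assume that (H1) fails. Then $|\alpha|,|\beta|>1-n^{-2/3}$ and $\alpha\beta>0$. Consequently $g\ge n^{2/3}/2$, $m\ge n^{2/3}$ and $u_n\le n^{4/3}$. Restrict to a subinterval of $J$ of length $\lfloor g/10\rfloor$, starting at $j_0$. Since $1-\alpha\beta\le1/g$, we have $|\alpha|^{l}\asymp|\beta|^l\asymp1$ for $|l|\le g$. From $\Gamma^0$ subtract the matrix of rank one with entries $\alpha^{j_0-j}\sum_{i=k}^n\alpha^{i-j_0}\beta^{i-k}$. What remains is
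\[
V_{jk}=-\mathbf 1\{j>k\}\;\alpha^{k-j}\sum_{l=0}^{j-k-1}(\alpha\beta)^l,\qquad |V_{jk}|\asymp(j-k)_+ .
\]
We must bound $\Phi(\lambda V)$, where now $\lambda=s/\|\Gamma\|_2$. We have
\[
c\,g^{-1}n^{-3/5}\le|\lambda|\le C|s|n^{-3/2}\le Cn^{-1/10}.
\]
Put $d=\lfloor c_1|\lambda|^{-1/2}\rfloor$, so that $g/d\ge cn^{1/30}$. Cut the subinterval into consecutive pieces of length $d$. Take columns from the odd pieces and rows from the even pieces. This submatrix of $\lambda V$ is block triangular, and its diagonal blocks have norm comparable to $|\lambda|d^2\asymp c_1^2$. For small $c_1$, Lemma \ref{lem:Phi}(b) gives the bound $\exp(-cn^{1/30})$.
\end{proof}

\subsection{The ratio.}
We now pass from $U$ to $T$. We must allow weights which are barely integrable, since only four moments are available.

\begin{proposition}\label{prop:decay}
Assume {\rm(H)}, with $C_0$ large, and take any configuration. Let $A=A(\xi)$ and $B=B(\eta)$ be measurable. Let $\ell=\sum c_k\eta_k$ involve only unfrozen coordinates, with $\sum c_k^2\le C$. For integers $0\le\sigma\le4$ and $0\le h\le12$, put $W=AB\ell^\sigma T^h$. Then, for $1\le|u|\le u_n$,
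\[
\big|\E\,We^{iuT}\big|\le C|u|^{-13}\Big(1+\E\big[|W|\,(|T|+|A|+|B|+H^{325})\big]\Big).
\]
\end{proposition}
\begin{proof}
Put $R=|u|^{13}$ and $\mathcal I=[|u|^{-1/25},|u|^{1/25}]$. Let $\chi$ be a Schwartz function with $\chi(0)=1$ whose Fourier transform is supported in $[-1/2,1/2]$. Replace $A$, $B$ and $T^he^{iuT}$ by
\[
A_0=A\mathbf 1\{|A|\le R,\ a\in\mathcal I\},\qquad B_0=B\mathbf 1\{|B|\le R,\ b\in\mathcal I\},\qquad f(T)=T^h\chi(T/R)e^{iuT}.
\]
The error is within the claimed bound, because $|1-\chi(x)|\le C|x|$ and $\mathbf 1\{H>|u|^{1/25}\}\le H^{325}/R$.

Write $f(x)=\int\hat f(v)e^{ivx}dv$. The function $\hat f$ is supported in $|v-u|\le1/2$, and it is $O(R^{15})$ together with its first two derivatives. A change of variable gives
\[
f(T)=\int\sqrt{ab}\;\hat f\big(s\sqrt{ab}\big)\,e^{isU}\,ds .
\]
For $a,b\in\mathcal I$, only $\frac12|u|^{24/25}\le|s|\le2|u|^{26/25}$ contributes. For each such $s$, multiply $\sqrt{ab}\,\hat f(s\sqrt{ab})$ by a smooth cutoff equal to $1$ on $\mathcal I^2$, and apply \eqref{eq:sep}. This writes $A_0B_0f(T)$ as a superposition of terms $A_1(\xi)B_1(\eta)e^{isU}$ with $|A_1|,|B_1|\le1$. Its total mass is at most $C|u|^{p_0}$, where $p_0$ is an absolute constant.

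Split $\{1,\dots,n\}$ into six nearly equal intervals, and split $\ell$ accordingly into six linear forms. Expanding $\ell^\sigma$ gives at most $6^4$ products, each with bounded $L^1$ norm. For each product, some interval $J$ contains neither the frozen index nor any index in that product. Condition on all coordinates outside $J$. The expectation of the product times $A_1B_1e^{isU}$ is then seen to be at most $C\Phi(sK_J)$ in modulus. Apply Proposition \ref{prop:bilinear} with $24p/25\ge p_0+13$. This choice fixes $C_0$.
\end{proof}

\section{Comparison with the Gaussian law.}\label{sec:main}

\subsection{Reduction to bounded increments.}

\begin{lemma}\label{lem:four}
Assume {\rm(H)}. Consider two pairs of admissible increment laws supported in $[-C\sqrt n,C\sqrt n]$, with the same values of $\kappa_3$ and $\kappa_3'$. For $|u|\le u_n$, the corresponding values of $\E e^{iuT}$ differ by at most $Cw(u)/n$.
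\end{lemma}
\begin{proof}
We exchange the $2n$ coordinates one at a time. By symmetry it is enough to treat a coordinate $\xi_j$. Let $F(y)$ be the value of $e^{iuT}$ when $\xi_j=y$, and put
\[
\mathcal R(y)=F(y)-\sum_{k=0}^3F^{(k)}(0)\frac{y^k}{k!}=\frac{y^4}6\int_0^1(1-t)^3F^{(4)}(ty)\,dt .
\]
Since three moments agree, it suffices to prove
\begin{equation}\label{eq:rem}
|\E\mathcal R(y)|\le Cy^4n^{-2}w(u)\qquad(|y|\le C\sqrt n).
\end{equation}

Let $\ell=\sqrt n(K\eta)_j=\sum c_k\eta_k$. Write $U=U_0+y\ell/\sqrt n$ and put $\Lambda=1+|\ell|+|U_0|$. Then $|T|\le CH\Lambda$. As a function of $y$, the variable $a$ is quadratic, with $|a'|\le2\sqrt{P_{jj}a}\le C\sqrt{a/n}$ and $a''\le C/n$. So the $k$-th derivative of $a^{-1/2}$ is $O(a^{-1/2}(na)^{-k/2})$. For $1\le k\le4$, it follows that $F^{(k)}$ is a sum of boundedly many terms
\begin{equation}\label{eq:terms}
n^{-k/2}u^{\sigma+h}A(\xi)B(\eta)\,\ell^\sigma T^he^{iuT},\qquad 1\le\sigma+h\le k,\quad |A|,|B|\le CH^2 .
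\end{equation}

We claim that, for every $p$ and uniformly in $|y|\le C\sqrt n$,
\begin{equation}\label{eq:star}
\E\big[\Lambda^4(1+|U_0|)H^p\big]\le C_p .
\end{equation}
Rosenthal's inequality gives $\E(K\eta)_i^6\le Cn^{-2}$, and then
\[
\E U_0^6\le C\E|K\eta|^6+Cn\sum_i\E(K\eta)_i^6\le C.
\]
By H\"older's inequality and Lemma \ref{lem:moments}, only $\E[\ell^4(1+|U_0|)H^p]$ remains to be bounded. Integrating over $\xi$ reduces it to $C\E[\ell^4Z]$, where $Z=(1+|K\eta|)\max(b,1/b)^p$. By Lemma \ref{lem:moments}, $\E[Z^2\mid\eta_k]\le C$ for each $k$. Let $\nu$ count the indices with $|c_k\eta_k|>1$, and let $\ell_0$ be the sum of the other terms of $\ell$. Each of $\nu$ and $\ell_0$ is a sum of independent variables bounded by $1$, with bounded mean and variance. Their moments are therefore bounded, and $\E[\nu^6\mid\eta_k]\le C$. Since $(\ell-\ell_0)^4\le\nu^3\sum c_k^4\eta_k^4$,
\[
\E[\ell^4Z]\le C\E[\ell_0^4Z]+C\sum_kc_k^4\,\E\big[\eta_k^4\,\E(\nu^3Z\mid\eta_k)\big]\le C .
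\]
This proves \eqref{eq:star}.

For $|u|\le1$, \eqref{eq:rem} follows directly from \eqref{eq:terms} and \eqref{eq:star}. For $|u|\ge1$, consider the event $\mathcal E=\{|y\ell|\le\sqrt n\,u^4\}$, which depends only on $\eta$. On $\mathcal E$ we have $|T|\le H(|U_0|+u^4)$ at every point $\xi_j=ty$, $0\le t\le1$. Apply Proposition \ref{prop:decay} to each term of $F^{(4)}(ty)$, with $B\mathbf 1_{\mathcal E}$ in place of $B$. With \eqref{eq:star}, this gives
\[
|\E\mathcal R(y)\mathbf 1_{\mathcal E}|\le Cy^4n^{-2}\cdot u^4\cdot|u|^{-13}\cdot u^4 .
\]
Off $\mathcal E$ we have $z:=|y|\Lambda/\sqrt n>u^4$. The definition of $\mathcal R$ then gives
\[
|\mathcal R(y)|\le C|u|^3H^Cz^3\le C|u|^{-1}H^Cz^4,
\]
with $H$ evaluated at $\xi_j=0$. Another use of \eqref{eq:star} proves \eqref{eq:rem}.
\end{proof}

\subsection{Expansion about the Gaussian law.}\label{sec:expansion}
Let $\mu,\mu'$ be increment laws whose moments of each order are bounded independently of $n$, and let $\gamma$ be the standard Gaussian law. Subscripts on $\E$ indicate the laws of the two sequences. Write
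\[
\partial_j=\partial/\partial\xi_j,\qquad \partial_j'=\partial/\partial\eta_j,\qquad D_r=\sum_j\partial_j^r,\qquad D_r'=\sum_j\partial_j'^{\,r}.
\]
Let $G(\xi,\eta)$ be smooth, with derivatives of polynomial growth. Define
\[
[G]=\sup\frac{|\E G|}{(1+|y|)^{p_1}},\qquad [G]_{d_1,\dots,d_k}=\sum_{j_1,\dots,j_k}\big[\partial_{j_1}^{d_1}\cdots\partial_{j_k}^{d_k}G\big].
\]
Here $p_1$ is a large absolute constant. The supremum is over configurations in which each unfrozen $\xi_j$ has law $\mu$ or $\gamma$, and each unfrozen $\eta_j$ has law $\mu'$ or $\gamma$. Define $[G]'_{d_1,\dots,d_k}$ in the same way with $\partial'$.

\begin{lemma}\label{lem:replace}
Keep the law of $\eta$ fixed, and let $\cL=\frac{\kappa_4}{24}D_4+\frac{\kappa_3^2}{72}D_3^2$. Then
\begin{enumerate}[(a)]
\item $\E_\mu G=\E_\gamma G+O([G]_3)$;
\item $\E_\mu G=\E_\gamma(1+\frac{\kappa_3}6D_3)G+O([G]_4+[G]_{3,3})$;
\item $\E_\mu G=\E_\gamma(1+\frac{\kappa_3}6D_3+\cL)G+O([G]_5+[G]_6+[G]_{3,4}+[G]_{3,3,3})$;
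\item if $\mu$ is symmetric, the error in {\rm(c)} is $O([G]_6+[G]_{4,4})$.
\end{enumerate}
The same statements hold for $\eta$, with primes.
\end{lemma}
\begin{proof}
The functional $h\mapsto\int h\,d\mu-\int(h+\frac{\kappa_3}6h'''+\frac{\kappa_4}{24}h^{(4)})\,d\gamma$ vanishes on polynomials of degree at most $4$, and at most $5$ if $\mu$ is symmetric. Without its last term it vanishes up to degree $3$, and without its last two terms up to degree $2$. Let $\E_j$ refer to law $\mu$ for $\xi_1,\dots,\xi_{j-1}$ and law $\gamma$ for $\xi_j,\dots,\xi_n$. Taylor's formula in $\xi_j$ gives
\[
\E_{j+1}G-\E_jG=\E_j\Big(\frac{\kappa_3}6\partial_j^3+\frac{\kappa_4}{24}\partial_j^4\Big)G+O([\partial_j^5G]).
\]
It also gives the two shorter versions, with errors $O([\partial_j^3G])$ and $O([\partial_j^4G])$, and the symmetric version, with error $O([\partial_j^6G])$.

Summing over $j$ proves (a). For (b), apply (a) to $\partial_j^3G$ in the first $j-1$ coordinates. For (c), apply (b) to $\partial_j^3G$ and (a) to $\partial_j^4G$ in those coordinates, and use $2\sum_{k<j}\partial_j^3\partial_k^3=D_3^2-D_6$. For (d), apply (b) to $\partial_j^4G$.
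\end{proof}

Call $f$ a \emph{test function} if it is of one of two kinds:
\begin{enumerate}[(i)]
\item $f(x)=ue^{iux}$ or $f(x)=u\cos ux$, with $1\le|u|\le u_n$;
\item $f$ is smooth, with $|f^{(k)}(x)|\le C_k(1+x^4)$ for all $k\ge0$.
\end{enumerate}
For $0<|u|\le1$, the function $(e^{iux}-1)/u$ is of the second kind. So a uniform comparison for test functions gives a comparison of characteristic functions with the extra factor $w(u)$. We write $F=f(T)=\cF(U,a,b)$.

Let $\mathcal G$ be a partial derivative of $\cF$ of order at most $12$. It is a linear combination of terms $a^{-i/2}b^{-i'/2}T^hf^{(k)}(T)$ with $h,k\le12$. Let $W$ be a product of at most $12$ linear forms of unit norm, each in $\xi$ or in $\eta$. Under (H),
\begin{equation}\label{eq:key}
[W\mathcal G]\le C .
\end{equation}
Indeed, every moment of $W$, $U$ and $H$ is now bounded by a polynomial in $|y|$. We use Proposition \ref{prop:decay} with $\sigma=0$ for the first kind, and H\"older's inequality for the second.

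\begin{lemma}\label{lem:deriv}
Assume {\rm(H)} and let $f$ be a test function. Let $\mathbf d=(d_1,\dots,d_k)$ with all $d_i\ge3$. Put $|\mathbf d|=\sum d_i$ and $e=|\mathbf d|/2-k$. As long as the total order of differentiation is at most $12$, the following hold.
\begin{enumerate}[(a)]
\item $[F]_{\mathbf d}+[F]'_{\mathbf d}\le Cn^{-e}$.
\item Let $G$ be $\sqrt nD_3F$, $nD_4F$ or $nD_3^2F$, of order $d=3,4,6$ respectively. Then $[G]'_{\mathbf d}\le Cm^{-e}$. If $|\mathbf d|>d$, then $[G]'_{\mathbf d}\le C\delta m^{-e}$.
\item For $r=3,4$,
\[
\Eg D_rD_r'F=r!\,\omega_r\,\Eg\big[(ab)^{-r/2}f^{(r)}(T)\big]+O\big(\delta(nm)^{1-r/2}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $U,a,b$ are quadratic. The chain rule therefore writes a derivative of $F$ as a sum over partitions of the differentiations into singletons and pairs. Each term is a partial derivative of $\cF$, multiplied by one factor for each block. A singleton contributes a linear form of norm $O(n^{-1/2})$. A pair $\partial_j\partial_k$ or $\partial'_j\partial'_k$ contributes $2P_{jk}$ or $2Q_{jk}$, which is $O(1/n)$. A mixed pair $\partial_j\partial_l'$ contributes $K_{jl}$. Part (a) now follows from \eqref{eq:key}.

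Fix $j_1,\dots,j_d$, and let $\epsilon_l=n^{-1/2}+\sqrt n\sum_i|K_{j_il}|$. By \eqref{eq:key}, each term of $\partial_{j_1}\cdots\partial_{j_d}\partial'_{l_1}\cdots\partial'_{l_{d'}}F$ has $[\,\cdot\,]$ at most $Cn^{-d/2}\prod_i\epsilon_{l_i}$. If $\partial'_{l_i}$ is not in a mixed pair, then $\epsilon_{l_i}$ can be replaced by $n^{-1/2}$. Lemma \ref{lem:matrix} gives $\sum\epsilon_l^2\le C$ and $\epsilon_l\le Cm^{-1/2}$. Hence, for $r\ge3$,
\[
\sum_l\epsilon_l^r\le Cm^{1-r/2},\qquad \sum_ln^{-1/2}\epsilon_l^{r-1}\le C\delta m^{1-r/2}.
\]
This proves (b), since there are at most $d$ mixed pairs. For (c), the $r!$ partitions consisting entirely of mixed pairs give the main term, and all others gain the factor $\delta$.
\end{proof}

\begin{lemma}\label{lem:gauss}
For $k\in\{0,3\}$ and $|u|\le u_n$,
\[
\big|\Eg\big[(ab)^{-k/2}e^{iuT}\big]-e^{-u^2/2}\big|\le C\min\big\{\delta^2(1+|u|)^4,(1+|u|)^{-12}\big\}\le C\delta(1+|u|)^{-4}.
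\]
\end{lemma}
\begin{proof}
Gaussian increments satisfy (H3), so Proposition \ref{prop:decay} gives the bound $C(1+|u|)^{-12}$. For the other bound, expand in $(a,b)$ about $(1,1)$. Since $\tr P^2+\tr Q^2\le C\delta^2$, the variables $a-1$ and $b-1$ are $O(\delta)$ in every $L^p$. The quadratic remainder therefore has mean $O(\delta^2(1+u^2))$. The linear term in $a$ is $(a-1)h(U)$, with $h(x)=-\frac12(k+iux)e^{iux}$. Gaussian integration by parts gives
\[
\Eg\big[(\xi^\top P\xi-1)h(U)\big]=\Eg\big[(K\eta)^\top P(K\eta)\,h''(U)\big]=O\big(\delta^2(1+|u|)^3\big).
\]
The term in $b$ is treated in the same way. Finally, if $\sigma_i$ are the singular values of $K$, then $\sum\sigma_i^2=1$ and
\[
\Eg e^{iuU}=\prod_i(1+u^2\sigma_i^2)^{-1/2}=e^{-u^2/2}+O(u^4\|K\|^2).\qedhere
\]
\end{proof}

\subsection{The uniform rate in Kolmogorov distance.}

\begin{theorem}\label{thm:main}
Suppose $\E\xi_1^4,\E\eta_1^4\le B$. There are constants $C_0$ and $C$ such that, for all $n\ge2$ and $\alpha,\beta\in[-1,1]$ satisfying {\rm(H)},
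\[
\sup_{t\in\mathbb R}\Big|\Prob(\theta_n\le t)-\Prob(\theta_n^G\le t)-\frac{\kappa_3\kappa_3'\,\omega_3}6(1-Nt^2)\varphi(\sqrt N\,t)\Big|\le\frac Cn .
\]
In particular,
\[
d_{Kol}(\theta_n,\theta_n^G)\le C\Big(\frac{|\kappa_3\kappa_3'|}{\sqrt{nm}}+\frac1n\Big),\qquad d_{Kol}(|\theta_n|,|\theta_n^G|)\le\frac Cn .
\]
Under {\rm(H1)} or {\rm(H2)} the constants depend only on $B$. Under {\rm(H3)}, $C$ also depends on the law which satisfies Cram\'er's condition.
\end{theorem}
\begin{proof}
We first truncate. From each increment law, remove the part outside $[-\sqrt n,\sqrt n]$, together with the fraction $n^{-2}$ of the part inside. The removed measure has mass between $n^{-2}$ and $Cn^{-2}$, and after normalization its second moment is $O(n)$. Replace it by two equal atoms, placed at its mean plus and minus its standard deviation. The new law has mean $0$, variance $1$, a bounded fourth moment, and support in $[-C\sqrt n,C\sqrt n]$. It is within $Cn^{-2}$ of the old law in total variation. So Cram\'er's condition is preserved, and the law of $\theta_n$ changes by $O(1/n)$. The third moment changes by $O(n^{-1/2})$, so the correction term also changes by $O(1/n)$.

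Next, let $\mu$ be the law of $(\zeta_1+\zeta_2)/\sqrt2$. Here $\zeta_1$ is uniform on $[-\sqrt3,\sqrt3]$, and $\zeta_2$ is an independent standardized two-point variable with third moment $2^{3/2}\kappa_3$. Define $\mu'$ in the same way. These laws have uniformly bounded supports and satisfy Cram\'er's condition uniformly. By Lemma \ref{lem:four}, passing to $\mu,\mu'$ changes $\E e^{iuT}$ by $O(w(u)/n)$.

Let $F=f(T)$ for a test function $f$. Since $F(-\xi,-\eta)=F(\xi,\eta)$, we have $\Eg D_3F=\Eg D_3'F=0$. Three applications of Lemma \ref{lem:replace}(b), with Lemma \ref{lem:deriv}, give
\begin{align*}
\E_{\mu,\mu'}F&=\E_{\gamma,\mu'}F+\tfrac{\kappa_3}6\,\E_{\gamma,\mu'}D_3F+O(1/n),\\
\E_{\gamma,\mu'}F&=\Eg F+O(1/n),\\
\E_{\gamma,\mu'}D_3F&=\tfrac{\kappa_3'}6\,\Eg D_3D_3'F+O(n^{-1/2}\delta/m).
\end{align*}
Note that $\delta(nm)^{-1/2}=1/n$. Lemma \ref{lem:deriv}(c) and Lemma \ref{lem:gauss} now yield, for $|u|\le u_n$,
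\[
\E e^{iuT}=\Eg e^{iuT}+\frac{\kappa_3\kappa_3'\omega_3}6(iu)^3e^{-u^2/2}+O\Big(\frac{w(u)}n\Big).
\]
The first two terms form the Fourier--Stieltjes transform of
\[
F_2(x)=\Prob_{\gamma,\gamma}(T\le x)+\tfrac16\kappa_3\kappa_3'\omega_3(1-x^2)\varphi(x).
\]
By \eqref{eq:conc} and Lemma \ref{lem:gauss}, $F_2$ varies by $O(1/u_n)$ over intervals of length $1/u_n$. Hence \eqref{eq:esseen}, with $L=u_n$, gives $\sup_x|\Prob(T\le x)-F_2(x)|\le C/n$. By Lemma \ref{lem:moments}, $\Prob(|T-\sqrt N\theta_n|>n^{-2})\le Cn^{-2}$ in both models. We may therefore replace $T$ by $\sqrt N\theta_n$ at a cost of $O(1/u_n)$.
\end{proof}

The theorem also extends the normal approximation of \cite{EH}, without the logarithm, to general increments and to coefficients which vary with $n$.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, $d_{Kol}(\sqrt N\theta_n,\mathcal N(0,1))\le C\sqrt{m/n}$.
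\end{corollary}
\begin{proof}
By Theorem \ref{thm:main} we may take the increments Gaussian. Lemma \ref{lem:gauss} and the trivial bound $C|u|$ give $|\Eg e^{iuT}-e^{-u^2/2}|\le C\delta\sqrt{w(u)}$ for $|u|\le u_n$. Apply \eqref{eq:esseen} and Lemma \ref{lem:moments}.
\end{proof}

\begin{remark}\rm
Consider the test which rejects independence when $|\theta_n|$ exceeds the exact Gaussian critical value for $(n,\alpha,\beta)$. Under the assumptions of Theorem \ref{thm:main}, its level is within $C/n$ of the nominal level. The error is governed by the full sample size, even when the effective sample size $N$ is bounded. If the coefficients are unknown, one may use the largest critical value over a confidence set for $(\alpha,\beta)$. This adds at most the noncoverage probability to the level.
\end{remark}

\section{Exact rates.}\label{sec:exact}

\subsection{Nearly nonstationary processes.}
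The terms of order $1/n$ in Lemma \ref{lem:replace}(c) are smaller than they appear.

\begin{lemma}\label{lem:cancel}
For every test function, $|\Eg D_4F|+|\Eg D_3^2F|\le Cm/n^2$. The same holds with primes.
\end{lemma}
\begin{proof}
Define commuting operators on functions of $(U,a,b)$ by
\[
\cA_{jk}=(KK^\top)_{jk}\,\partial_U^2+2P_{jk}\,\partial_a,\qquad \cA=\sum_j\cA_{jj}=\partial_U^2+2\partial_a .
\]
We claim that, for $d=4,6$,
\begin{equation}\label{eq:wick}
\Eg\,\partial_{j_1}\cdots\partial_{j_d}F=\sum_{\pi}\Eg\Big(\prod_{\{r,r'\}\in\pi}\cA_{j_rj_{r'}}\Big)\cF+O(\delta^2n^{-d/2}),
\end{equation}
where $\pi$ runs over the complete pairings of $\{1,\dots,d\}$.

In the chain rule, a pair contributes $2P_{jk}\partial_a$, and a singleton contributes $(K\eta)_j\partial_U$ or $2(P\xi)_j\partial_a$. Expand the product of the factors $(K\eta)_j$ into Wick products. Each pair so formed contributes $(KK^\top)_{jk}\partial_U^2$. The terms in which all indices are paired give the sum in \eqref{eq:wick}. In the other terms, replace the Wick product by derivatives in $\eta$ along the vectors $v_j=K^\top e_j$, where $e_j$ is the $j$-th coordinate vector. The linear forms $\partial_{v_j}U$, $\partial_{v_j}b$ and $(P\xi)_j$ have norm $O(\delta n^{-1/2})$, and $\partial_{v_j}\partial_{v_k}b=O(\delta^2/n)$. By \eqref{eq:key}, each unpaired index therefore gains a factor $\delta$. The number of unpaired indices is even, which proves \eqref{eq:wick}.

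By Lemma \ref{lem:matrix}(b), the coefficients of $\cA_{jk}$ are $O(1/n)$, and their absolute values sum over $j,k$ to $O(m)$. Every pairing of $(j,j,j,k,k,k)$ contains a pair $\{j,k\}$. Hence $\Eg D_3^2F=O(m/n^2)$. Also
\[
\Eg D_4F=\frac3n\Eg\cA^2\cF+3\sum_j\Eg\Big(\cA_{jj}-\frac{\cA}n\Big)^2\cF+O\Big(\frac m{n^2}\Big),
\]
and the middle sum is $O(m/n^2)$ by Lemma \ref{lem:matrix}(d). Another use of \eqref{eq:wick} gives
\[
\Eg D_2^2F=\Eg\cA^2\cF+2\sum_{j,k}\Eg\cA_{jk}^2\cF+O(\delta^2)=\Eg\cA^2\cF+O(\delta^2).
\]
It remains to see that the left side is negligible, and here we use scale invariance. Let $\mathcal T=\sum_j\xi_j\partial_j$. Gaussian integration by parts gives $\Eg D_2^2F=\Eg\,\mathcal T(\mathcal T-2)F$. Since $(U\partial_U+2a\partial_a)\cF=0$, we have
\[
\mathcal TF=-2n^{-4}\partial_a\cF,\qquad \mathcal T\partial_a\cF=-2\partial_a\cF-2n^{-4}\partial_a^2\cF.
\]
Thus $\Eg D_2^2F=O(n^{-4})$.
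\end{proof}

\begin{lemma}\label{lem:21}
If $\alpha=\beta$, $m\to\infty$ and $m/n\to0$, then $\Eg D_4(T^2)=(21+o(1))\,m/n^2$.
\end{lemma}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

\begin{theorem}\label{thm:exact}
Fix two increment laws with finite moments of all orders.
\begin{enumerate}[(a)]
\item For all $n\ge2$ and $\alpha,\beta\in[-1,1]$ satisfying {\rm(H)},
\[
d_{Kol}(|\theta_n|,|\theta_n^G|)\le C\Big(\frac1{nm}+\frac m{n^2}\Big).
\]
\item Suppose the two laws are equal and symmetric, with $\kappa_4\ne0$. Let $\alpha=\beta=\alpha_n$ satisfy {\rm(H)} and $n(1-|\alpha_n|)\to\infty$. Then, for all large $n$,
\[
d_{Kol}(|\theta_n|,|\theta_n^G|)\ge c\Big(\frac1{nm}+\frac m{n^2}\Big).
\]
\end{enumerate}
In particular, the rate $1/n$ in Theorem \ref{thm:main} is attained at every fixed $\alpha=\beta$ with $0<|\alpha|<1$.
\end{theorem}
\begin{proof}
(a) Let $f$ be an even test function. Then $F$ is even in $\xi$ and even in $\eta$, so the terms of Lemma \ref{lem:replace} with a single $D_3$ or $D_3'$ have mean zero. Parts (c) and (b) of that lemma, with Lemma \ref{lem:deriv}, give
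\begin{align*}
\E_{\mu,\mu'}F&=\E_{\gamma,\mu'}F+\E_{\gamma,\mu'}\cL F+O(n^{-3/2}),\\
\E_{\gamma,\mu'}F&=\Eg F+\Eg\cL'F+O(n^{-3/2}),\\
\E_{\gamma,\mu'}\cL F&=\Eg\cL F+O(1/(nm)).
\end{align*}
By Lemma \ref{lem:cancel} and $u_n\le n^{3/2}$, we obtain $|\E_{\mu,\mu'}F-\Eg F|\le C/u_n$. Therefore
\[
|\E\cos uT-\Eg\cos uT|\le Cw(u)/u_n\qquad(|u|\le u_n).
\]
Now $\E\cos uT$ is the characteristic function of $T$ multiplied by an independent fair sign. The smoothing argument which ends the proof of Theorem \ref{thm:main} gives the bound $C/u_n$.

(b) Make the same three replacements with Lemma \ref{lem:replace}(d), and use Lemma \ref{lem:deriv}(c) with $r=4$. By symmetry $\Eg D_4F=\Eg D_4'F$. The result is
\begin{equation}\label{eq:lower}
\E F-\Eg F=\frac{\kappa_4}{12}\,\Eg D_4F+\frac{\kappa_4^2\,\omega_4}{24}\,\Eg\big[(ab)^{-2}f^{(4)}(T)\big]+O\Big(\frac\delta{nm}\Big).
\end{equation}
Take $f(x)=e^{-tx^2}$ with $0<t\le1$. This function is Lipschitz and has variation $1$ on $[0,\infty)$. By Lemma \ref{lem:moments}, the left side of \eqref{eq:lower} is at most $d_{Kol}(|\theta_n|,|\theta_n^G|)+Cn^{-3}$ in modulus.

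H\"older's inequality gives $1=\omega_2\le(\sum|K_{jk}|)^{2/3}\omega_4^{1/3}$, so $\omega_4\asymp1/(nm)$. Since $\delta\to0$, in the Gaussian model $a,b\to1$ and $T$ is asymptotically standard normal. Hence
\[
\Eg\big[(ab)^{-2}f^{(4)}(T)\big]\longrightarrow\int f^{(4)}\,d\gamma=12t^2(1+2t)^{-5/2}.
\]
Suppose $m\le c_2\sqrt n$, with $c_2$ small, and take $t=1$. By Lemma \ref{lem:cancel}, the second term of \eqref{eq:lower} dominates, and it has order $1/(nm)$.

Suppose instead that $m>c_2\sqrt n$, so that $1/(nm)=O(m/n^2)$. The functions $t^{-2}(e^{-tx^2}-1+tx^2)$ are test functions uniformly in $t$. By Lemmas \ref{lem:cancel} and \ref{lem:21}, the right side of \eqref{eq:lower} equals
\[
\Big(-\tfrac74\kappa_4t+O(t^2)+o(1)\Big)\frac m{n^2}.
\]
A small fixed $t$ completes the proof.
\end{proof}

\subsection{Nearly white noise.}
Close to $\alpha=\beta=0$, the autoregression is too weak to smooth a lattice law.

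\begin{theorem}\label{thm:white}
Let all increments be fair signs, and let $\alpha=\beta$ with $|\alpha|\le(4\pi)^{-1}\sqrt{\ln n/n}$. Then, for large $n$,
\[
d_{Kol}(|\theta_n|,|\theta_n^G|)\ge c\,n^{-1/2}e^{-4\pi^2n\alpha^2}\ge c\,n^{-3/4}.
\]
\end{theorem}
\begin{proof}
The function $h(x)=e^{-nx^2/2}\cos(2\pi nx)$ is even and has total variation $O(\sqrt n)$. It therefore suffices to show that $|\E h(\theta_n)-\E h(\theta_n^G)|\ge ce^{-4\pi^2n\alpha^2}$.

We have $h(x)=\int\cos((2\pi n+\sqrt nz)x)\,\gamma(dz)$ and $N\asymp n$. Thus $\Eg h(T/\sqrt N)$ is an average of $\Eg\cos uT$ over frequencies $u\asymp\sqrt n$, up to an exponentially small error. Lemmas \ref{lem:moments} and \ref{lem:gauss} give $\E h(\theta_n^G)=O(1/n)$.

Expanding $L_\alpha$ in powers of $\alpha$ gives
\[
\Gamma=I+\alpha(S+S^\top)-n^{-1}\mathbf 1\mathbf 1^\top+M,\qquad \|M\|_2=O(n^{-1/2}\ln n).
\]
For fair signs, $\xi^\top\Gamma\xi$ and $\eta^\top\Gamma\eta$ therefore equal $n+O(\ln n)$ in every $L^p$. Put
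\[
Z_1=\frac{\xi^\top\eta}{\sqrt n},\qquad Z_2=\frac{\xi^\top(S+S^\top)\eta}{\sqrt{2n}},\qquad Z_3=\frac{\mathbf 1^\top\xi}{\sqrt n},\qquad Z_4=\frac{\mathbf 1^\top\eta}{\sqrt n}.
\]
Then $n\theta_n=\sqrt nZ_1+\alpha\sqrt{2n}Z_2-Z_3Z_4+O(n^{-1/2}\ln n)$ in $L^1$. Since $\sqrt nZ_1$ is an integer,
\[
\E h(\theta_n)=\E\Big[e^{-Z_1^2/2}\cos2\pi\big(\alpha\sqrt{2n}Z_2-Z_3Z_4\big)\Big]+O(n^{-1/3}).
\]
As a function of $Z$, the integrand has its first three derivatives bounded by $C(\ln n)^{3/2}(1+|Z|)^3$. Each $Z_i$ is affine in each increment, with slope $O(n^{-1/2})$ in every $L^p$. By Lemma \ref{lem:replace}(a), which does not use (H), we may make the increments Gaussian in the last expectation at a cost of $O(n^{-1/3})$.

Given $\eta$, the vector $(Z_1,Z_2,Z_3)$ is then centered Gaussian, with covariance $I+O(n^{-1/2})$ in every $L^p$. At the same cost we may thus take $Z_1,\dots,Z_4$ independent and standard normal. This gives
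\[
\E h(\theta_n)=(2+8\pi^2)^{-1/2}e^{-4\pi^2n\alpha^2}+O(n^{-1/3}),
\]
and $e^{-4\pi^2n\alpha^2}\ge n^{-1/4}$.
\end{proof}

\begin{remark}\rm
Theorem \ref{thm:white} shows that the excluded neighborhood of $(0,0)$ has the right size. We do not know whether Theorem \ref{thm:main} can fail for lattice increments near $(0,\pm1)$, $(\pm1,0)$ or $\pm(1,-1)$. These points do not arise when $\alpha=\beta$.
\end{remark}

\section{Appendix A}
\subsection{Proof of Lemma \ref{lem:matrix}}

\emph{Upper bounds.} For $|z|\le1$ and $r<n$, we have $|\sum_{l=0}^rz^l|\le2\tau(z)$. By \eqref{eq:Gamma0},
\[
|\Gamma^0_{jk}|\le2g\rho^{|j-k|},\qquad |\Gamma_{jk}-\Gamma^0_{jk}|\le4\tau(\alpha)\tau(\beta)/n .
\]
Moreover $\tau(\alpha)\tau(\beta)\le2gm$. If one coefficient is negative, this holds because its factor is at most $1\le2g$. If $0\le\beta\le\alpha$, it holds because $1-\alpha\beta\le2(1-\beta)$, and the remaining case is symmetric. Therefore
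\begin{equation}\label{eq:entry}
|\Gamma_{jk}-\Gamma^0_{jk}|\le Cg\delta^2,\qquad |\Gamma_{jk}|\le Cg\big(\rho^{|j-k|}+\delta^2\big).
\end{equation}
The entries of $\Gamma$ are thus $O(g)$, its rows and columns have $\ell^1$ norm $O(gm)$, and $\|\Gamma\|_2^2\le Cg^2nm$.

\emph{Lower bounds.} Fix $p$ and put $k=\lceil n/(200m)\rceil+p$. Choose $k+1$ disjoint subintervals of $J$, each of length $d=\lfloor|J|/(k+1)\rfloor$. For large $n$ we have $d\ge10$ and $d\ge c_pm$. Let $\varsigma$ be the sign of a coefficient of modulus $\rho$, with $\varsigma=1$ if $\rho=0$. Let $\chi$ be smooth, positive on $(1/4,3/4)$ and zero elsewhere. For the subinterval starting at $i_0$, set
\[
z_i=\varsigma^i\chi\big((i-i_0)/d\big),\qquad v=(I-\beta S)(I-\alpha S^\top)z .
\]
Then $v$ is supported in that subinterval, and $\Gamma^0v=z$. Write $I-\beta S=(1-\varsigma\beta)I+\varsigma\beta(I-\varsigma S)$, and split the other factor in the same way. One of $1-\varsigma\alpha$ and $1-\varsigma\beta$ is at most $1/m$, and the other is at most $2/g$. The operators $I-\varsigma S$ and $I-\varsigma S^\top$ take differences of $\chi$. Hence
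\[
|v|\le C\Big(\frac1m+\frac1d\Big)\Big(\frac1g+\frac1d\Big)|z|\le\frac{C_p}{gm}|z| .
\]
The supports are disjoint, so $\Gamma^0_J$ has $k+1$ singular values of size at least $c_pgm$. Since $\Gamma-\Gamma^0$ has rank one, $\Gamma_J$ has $k$ such singular values.

Taking $p=1$ gives $\|\Gamma\|_2^2\ge cg^2nm$. When $\alpha=\beta$, the matrix $\Gamma$ is positive semidefinite and $g\asymp m$, and we obtain $\tr\Gamma\asymp gn$ as well. Applying these facts and \eqref{eq:entry} to the pairs $(\alpha,\beta)$, $(\alpha,\alpha)$ and $(\beta,\beta)$ proves (a) and (b). It also shows that each matrix $M$ in (c) has, for some $k\ge p$, at least $k$ eigenvalues exceeding $c_p/k$. Thus
\[
\det(I+tM)\ge(1+c_pt/k)^k\ge(1+c_pt/p)^p .
\]

\emph{Diagonal entries.} If $m=n$, then (d) follows from $M_{jj}=O(1/n)$. If $m<n$, then $g=(1-\alpha\beta)^{-1}$ and \eqref{eq:toeplitz} holds. With \eqref{eq:entry}, it gives
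\[
g^{-2}\sum_k\Gamma_{jk}^2=\sum_{i\in\mathbb Z}t_i^2+O\big(m(\rho^j+\rho^{n-j}+\delta^2)\big).
\]
So $n(KK^\top)_{jj}$ is within $O(\rho^j+\rho^{n-j}+\delta^2)$ of a number which does not depend on $j$. The same is true of $K^\top K$ by symmetry, and of $P$ and $Q$ directly from \eqref{eq:toeplitz} and \eqref{eq:entry}. The squares of these errors sum to $O(m)$. Each of the four matrices has mean diagonal entry $1/n$, and the mean minimizes the sum of squared deviations. This proves (d). \qed

\section{Appendix B}
\subsection{Proof of Lemma \ref{lem:21}}

Here $P=Q$ and $K^2=P^2/\tr P^2$. The Gaussian mean of a derivative of $G$ equals the mean of $G$ times a Hermite polynomial, and we use this as the definition when $G$ is not smooth. By Lemma \ref{lem:moments}, replacing $T^2$ by $N\theta_n^2$ changes $\Eg D_4(T^2)$ by $O(n^{-2})=o(m/n^2)$.

For $s\ge0$, put $R=(I+sP)^{-1}$ and $\phi(s)=\det(I+sP)^{-1/2}$. Then $\phi(s)\to e^{-s/2}$, and $\phi(s)\le C(1+s)^{-10}$ by Lemma \ref{lem:matrix}(c). Averaging $N\theta_n^2$ over $\eta$ gives
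\[
G(\xi)=\frac{\xi^\top V\xi}{\xi^\top P\xi},\qquad V=K\,\E\Big[\frac{\eta\eta^\top}{\eta^\top P\eta}\Big]K=K^2\cdot\frac12\int_0^\infty\phi(s)R\,ds .
\]
We have $\|R-I\|\le Cs\delta^2$ and $\frac12\int\phi\,ds=\E(\eta^\top P\eta)^{-1}=1+O(\delta^2)$. So the last factor in $V$ is $I+O(\delta^2)$ in operator norm.

Define a symmetric bilinear form on symmetric matrices by
\[
\langle M,M'\rangle=3\sum_j\Big(M_{jj}-\frac{\tr M}n\Big)\Big(M'_{jj}-\frac{\tr M'}n\Big)-\frac6n\tr(MM').
\]
For $M$ positive semidefinite and $\Sigma=M(I+M)^{-1}$,
\[
\E_\gamma e^{-(\xi+x)^\top M(\xi+x)/2}=\det(I+M)^{-1/2}e^{-x^\top\Sigma x/2}.
\]
Differentiating at $x=0$ gives
\[
\E_\gamma\Big(D_4-\frac3nD_2^2\Big)e^{-\xi^\top M\xi/2}=\det(I+M)^{-1/2}\langle\Sigma,\Sigma\rangle .
\]
The Hermite polynomial associated with $D_2^2$ is radial and has mean zero, while $G$ is homogeneous of degree zero. Hence $\E_\gamma D_2^2G=0$. Since
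\[
G(\xi)=-\int_0^\infty\frac{\partial}{\partial\epsilon}\Big|_{\epsilon=0}e^{-\xi^\top(sP+\epsilon V)\xi/2}\,ds,
\]
we obtain
\[
\E_\gamma D_4G=\int_0^\infty\phi(s)\Big(\frac{s^2}2\tr(VR)\langle PR,PR\rangle-2s\langle PR,VR^2\rangle\Big)ds .
\]

Let $\|M\|_*^2=\sum_j(M_{jj}-\tr M/n)^2+\|M\|_2^2/n$. Then $|\langle M,M'\rangle|\le6\|M\|_*\|M'\|_*$, and Lemma \ref{lem:matrix} gives $\|P\|_*+\|K^2\|_*\le C\delta/\sqrt n$. All matrices in the integral are functions of $P$, and the diagonal entries of $P$ and $K^2$ are $O(1/n)$. Therefore
\[
\|PR-P\|_*+\|VR^2-K^2\|_*\le C(1+s)\delta^2/\sqrt n .
\]
As $\delta\to0$ and $\delta^2/n=m/n^2$, dominated convergence yields
\begin{equation}\label{eq:eight}
\E_\gamma D_4G=8\,\langle P,P-K^2\rangle+o(m/n^2).
\end{equation}

We evaluate the two parts of this form. The matrix $\Gamma/g$ differs from $(\alpha^{|j-k|})$ by a matrix of rank at most two, and both have norm $O(m)$. The traces of its first three powers are therefore asymptotic to
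\[
n,\qquad nm\int e^{-2|x|}dx=nm,\qquad nm^2\iint e^{-|x|-|y|-|x-y|}\,dx\,dy=\tfrac32nm^2 .
\]
Thus $\tr P^2\sim m/n$ and $\tr(PK^2)\sim\frac32m/n$.

Put $i=n+1-j$ and $\tilde m=(1+\alpha^2)/(1-\alpha^2)\sim m$. We use \eqref{eq:toeplitz}, \eqref{eq:entry} and the identity
\[
\sum_{l\ge1}\big(\alpha^{|i-l|}-\alpha^{i+l}\big)^2=\tilde m-(\tilde m+2i)\alpha^{2i}.
\]
They give
\[
nP_{jj}=1-\alpha^{2i}+O(\delta^2),\qquad n(K^2)_{jj}=1-\Big(1+\frac{2i}{\tilde m}\Big)\alpha^{2i}+O(\alpha^{2j}+\delta^2).
\]
It follows that
\[
\sum_j\Big(P_{jj}-\frac1n\Big)\big(P_{jj}-(K^2)_{jj}\big)\sim-\frac m{n^2}\int_0^\infty2xe^{-4x}\,dx=-\frac m{8n^2}.
\]
Hence $\langle P,P-K^2\rangle\sim(3-\frac38)\,m/n^2$, and \eqref{eq:eight} gives the constant $21$. \qed

\end{document}
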